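# On the Worst Case of Ignoring Stragglers with Gradient Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—In ignore-straggler gradient coding (IS-GC), each of $n$ workers uploads the sum of the gradients on $c$ of $n$ dataset partitions, and the master adds up sums that do not overlap. With $s$ badly located stragglers, the known placements recover essentially the fraction $1-s/n$, which needs no replication at all. We ask what the best placement can guarantee. As $c$ and $n/c$ both tend to infinity, the answer is $\min\{1,\ln(n/s)\}+o(1)$. Hence almost all gradients survive any set of at most $n/e$ stragglers, and the constant $1/e$ is optimal. One placement, block repetition, attains this limit for all $s$ simultaneously with a randomized polynomial-time decoder. We also show that the gain requires memory. Under adversarial arrivals, a master that holds $o(n/c)$ linear combinations of the uploads cannot guarantee more than $1-s/n+o(1)$ with any placement, while $O(n/c)$ suffice to approach the optimum within any fixed accuracy.**

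## I. Introduction

In distributed gradient descent, a master collects gradients from $n$ workers, and each step can be delayed by a few slow workers called stragglers. Gradient coding (GC) [1] stores $c$ dataset partitions on each worker and recovers the full gradient despite $c-1$ stragglers. Su, Sukhnandan and Li [2] removed the limit on the number of stragglers by settling for a partial sum. In their scheme, IS-GC, every worker uploads the plain sum of its gradients. The master adds up as many uploads as it can without counting any partition twice.

Three placements are studied in [2]: fractional repetition (FR), cyclic repetition (CR) and hybrid repetition (HR). They differ on typical sets of stragglers, but they share a weakness. If only the first $w=n-s$ workers respond, each of them recovers fewer than $w+c$ partitions. A system without replication recovers $w$. Thus a $c$-fold workload buys almost nothing in the worst case.

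This weakness belongs to the placements rather than to IS-GC. Let $n=21$ and $c=6$. Split the partitions into 7 blocks of three, and give each worker a different pair of blocks. Then any 12 workers include three with disjoint data, so the master recovers 18 partitions. With CR, 12 consecutive workers yield only 12.

It is therefore natural to ask: *how many gradients can IS-GC guarantee when the placement is optimized and the stragglers are arbitrary?* Throughout, as in [2], all workers have the same load $c$ and the output is a sum of conflict-free uploads. Define

$$\varphi(\sigma)=\min\{1,\ln(1/\sigma)\}\quad(0<\sigma\le1),\qquad \varphi(0)=1 .$$

We prove the following.

- **The limit.** The best guaranteed fraction is $\varphi(s/n)+O(\log\log\rho/\log\rho)$ as $\rho=\min\{c,n/c\}\to\infty$. A single placement attains it for all $s$ (Theorems 1 and 5). For example, at $s=n/e$ the guarantee rises from 63% to 100% in the limit, and at $s=n/2$ it rises from 50% to 69%.
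- **Heavy loads.** If $c\to\infty$ and $n/c\to\lambda>j+1$, the fraction of workers needed to guarantee $j+1$ conflict-free uploads tends to $1-(1-1/\lambda)^j$. This requires that $j$ exceed an absolute constant or that $\lambda>2j+1$ (Theorem 6).
- **Memory.** A deterministic master that accepts or rejects each upload on arrival cannot guarantee more than $\lceil w/c\rceil$ uploads (Theorem 7). For large $n/c$, even a randomized master needs $\Omega(n/c)$ gradient-sized registers to beat $w/n$ by a constant (Theorem 8). This order is tight.

The general construction is asymptotic, and its constants are far from practical.

## II. Related Work

Besides [2], the closest work is that of Sarmasarkar, Lalitha and Karamchandani [3], who require the exact sum of a prescribed fraction of the gradients under worst-case stragglers. Their cyclic one-message scheme recovers $n-s+c-1$ partitions under a divisibility condition. To exceed the fraction $1-s/n$ by a constant, it needs a load linear in $n$. Their low-load constructions use several messages per worker. Our scheme uses one message and a load that depends only on the desired accuracy.

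Charles, Papailiopoulos and Ellenberg [4] observed that FR is vulnerable to adversarial stragglers. Codes based on expanders or designs [5]–[7] resist such stragglers, but they return a reweighted sum with small $\ell_2$ error instead of an exact partial sum.

Our analysis builds on hypergraph matching theory. The passage from fractional matchings to sums of independent random variables is taken from Alon *et al.* [8]. Cao, Liu and Zhang [9] combined approximate fractional covers with a tail bound for dense hypergraphs. The tail bound we use is the sharp form of Feige's inequality due to Fu *et al.* [10], which rests on work of Vlassis and Thomas [11]; see also [12], [13]. Frankl, Nie and Wang [14] studied the Erdős matching problem in random hypergraphs, with growing degrees and, for large uniformity, matchings far from perfect. We need bounded degrees and matchings of all sizes up to almost perfect.

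Our rounding step is a version of Rödl's nibble [15] in Kahn's fractional form [16]. We prove it because we need an explicit dependence on the uniformity. The memory bound hides a random set from the decoder, as do lower bounds for online and streaming matching [17], [18]. Here, however, the bound must hold for a hypergraph chosen by the system designer.

## III. Background: Ignore-Straggler Gradient Coding

A *placement* assigns exactly $c$ of the partitions $D_1,\ldots,D_n$ to each of the workers $W_1,\ldots,W_n$. Two workers are adjacent in the *conflict graph* $G$ if they share a partition. From a set $W'$ of $w=n-s$ available workers, the master can recover $c\,\alpha(G[W'])$ partitions, where $\alpha$ is the independence number. We study

$$R(n,c,s)=\max_{\text{placements}}\ \min_{|W'|=n-s}\ \frac{c\,\alpha(G[W'])}{n}.$$

FR and HR consist of groups of at least $c$ mutually conflicting workers. In CR, any $c$ consecutive workers conflict mutually. Hence, in all three, the first $w$ workers have independence number at most $\lceil w/c\rceil$.

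We extend $\varphi$ by $\varphi(\sigma)=0$ for $\sigma>1$. It is nonincreasing and $e$-Lipschitz, and $\varphi(\sigma)\ge1-\sigma$.

We use the following result [10, Theorem 1.1]. If $X_1,\ldots,X_k$ are independent and nonnegative with $\mathbb EX_i\le1$, and $\delta\ge1$, then

$$\Pr\Big[\sum_i X_i<\sum_i\mathbb EX_i+\delta\Big]\ge\Big(1-\frac1{k+\delta}\Big)^k .$$

Let $Y_1,\ldots,Y_k$ be independent and nonnegative with means at most $\mu>0$. Taking $X_i=Y_i/\mu$ and $\delta=\theta/\mu-k$ gives

$$\Pr\Big[\sum_i Y_i<\theta\Big]\ge(1-\mu/\theta)^k\qquad\text{whenever }\theta\ge(k+1)\mu. \tag{1}$$

## IV. An Upper Bound for Every Placement

Workers that store a common partition contribute at most one upload between them. The adversary therefore lets such workers respond together.

**Theorem 1.** *For every placement and integer $j\ge0$, some set $W'$ of at least $n\big(1-(1-c/n)^j\big)$ workers has $\alpha(G[W'])\le j$. Consequently, $R(n,c,s)\le\varphi(s/n)+c/n$.*

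*Proof.* Among any $u$ workers, some partition is stored by at least $uc/n$ of them. Start with all workers, move the holders of such a partition into $W'$, and repeat on the remaining workers. After $j$ rounds at most $n(1-c/n)^j$ workers remain, and $W'$ is a union of $j$ cliques.

For $s\ge1$, take $j=\lceil(n/c)\ln(n/s)\rceil$. Then $|W'|\ge n-s$ and $cj/n\le\ln(n/s)+c/n$. Since also $R\le1$, the claim follows. □

## V. Block Repetition

### A. Intuition and a Special Case

In FR a worker stores one block of data, and $c$ stragglers suffice to erase that block. If a worker instead stores $k$ smaller blocks in varied combinations, the same $c$ stragglers erase only $1/k$ as much. The difficulty is to ensure that the surviving workers can still be packed without overlap.

The example in Sec. I has $k=2$. Its workers are the edges of $K_7$, and conflict-free sets are matchings. By the Erdős–Gallai theorem [19], a graph on 7 vertices without three disjoint edges has at most 11 edges. Hence 12 workers suffice. By Theorem 1 with $j=2$, no placement achieves this with 11.

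Using all $k$-subsets of blocks would force $c$ to grow with $n$. We therefore use a sparse random sample of them.

### B. Generalization

Let $k\ge16$ be an integer, and assume $\min\{c,n/c\}\ge k^{3k}$. Set

$$b=\lceil c/k\rceil,\quad m=\Big\lfloor\frac n{kb}\Big\rfloor,\quad N=km,\quad d=k^{2k},\quad r=\Big\lfloor\frac{(1-1/k)c}{d}\Big\rfloor .$$

Since $c\le kb\le c+k$ and $d\le c/k$, we have

$$\Big(1-\frac1k\Big)\frac nc\le m\le\frac nc,\qquad \Big(1-\frac3k\Big)n\le rdm\le\Big(1-\frac1k\Big)n. \tag{2}$$

Form $N$ disjoint *blocks* of $b$ partitions each. Draw $dm$ *templates*, which are independent uniform $k$-tuples of blocks. A template is *clean* if

1. its entries are distinct;
2. it shares at most one block with each other template; and
3. each of its blocks occurs in at most $(1+1/k)d$ templates.

For a function $y$ on blocks, let $y(S)$ be the sum of $y$ over the $k$ entries of $S$.

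**Theorem 2.** *With probability at least $1-2/k$, both of the following hold.*

*(a) At most $dm/k$ templates are not clean.*

*(b) For every $y$ with values in $\{0,k^{-2},2k^{-2},\ldots,1\}$, the fraction of templates with $y(S)\ge1-1/k$ exceeds the probability of this event for a uniform $k$-tuple by at most $1/k$.*

*Proof.* Fix a template. It violates the first condition with probability at most $k^2/N=k/m$.

Another template contains two given blocks with probability at most $k^2/N^2=1/m^2$. So the second condition fails with probability at most $dk^2/m$.

The number of other templates containing a given block is binomial with mean at most $d$. By Chebyshev's inequality, it exceeds $d+d/(2k)$ with probability at most $4k^2/d$. So the third condition fails with probability at most $4k^3/d$.

As $m\ge k^kd/2$, these three bounds sum to at most $k^{-2}$. By Markov's inequality, (a) fails with probability at most $1/k$.

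By Hoeffding's inequality and a union bound, (b) fails with probability at most $(k^2+1)^{km}\exp(-2dm/k^2)\le e^{-m}\le1/k$. □

Fix templates satisfying (a) and (b). *Block repetition* (BR) assigns $r$ workers to each clean template. These workers all store the same $c$ partitions, chosen from the $kb$ partitions in the template's blocks. Disjoint templates thus give conflict-free workers.

So far, each partition has at most $(1+1/k)dr\le c$ copies. By (2), a number $n_0\ge n/k\ge c$ of workers remain unassigned, and exactly $n_0c$ further copies are needed to give every partition $c$ copies. List these copies with equal ones adjacent, and deal them cyclically to the $n_0$ workers. Each receives $c$ distinct partitions. Thus BR, like FR and CR, stores every partition exactly $c$ times. The decoder ignores these last workers.

### C. Decoding

Regard the clean templates as edges of a $k$-uniform hypergraph on the blocks. A *fractional matching* is a weighting $x_S\ge0$ in which every block $v$ has load $\ell_v=\sum_{S\ni v}x_S\le1$. Write $|x|=\sum_Sx_S$, so that $|x|\le m$.

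Alg. 1 finds a fractional matching with small weights and rounds it. It uses $\gamma=k^{-2}$ and $T=\lceil k^2\ln k\rceil$. Loads always refer to the current weights.

**Algorithm 1** Decoding for BR.

```
 1: F = the clean templates that have a worker in W'
 2: x = a maximum fractional matching of F subject to x_S ≤ k²/d
 3: M = ∅, V = all blocks
 4: for i = 0, ..., T − 1 do
 5:   independently mark each S with probability 1 − exp(−γ x_S)
      and each v in V with probability 1 − exp(−γ(1 − ℓ_v))
 6:   add to M each marked template meeting no other marked template
 7:   delete from V all marked blocks and all blocks of marked templates
 8:   multiply x_S by exp(γ(k − 1)) if S ⊆ V; otherwise set x_S = 0
 9:   for each v with ℓ_v > 1, lower the weights at v by ℓ_v − 1 in total
10: end for
11: return one available worker from each template in M
```

The templates in $M$ are disjoint by Lines 6–8. We first bound the value found in Line 2.

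**Theorem 3.** *If $F$ is any set of $(1-u)dm$ clean templates, then Line 2 gives $|x|\ge\big(\varphi(u+6/k)-3/k\big)m$.*

*Proof.* Write $|x|=tm$. We may assume $t<1-3/k$. By linear programming duality, there are $y_v\in[0,1]$ and $z_S\ge0$ such that

$$y(S)+z_S\ge1\quad(S\in F),\qquad \sum_vy_v+\frac{k^2}{d}\sum_{S\in F}z_S=tm .$$

Hence $\sum_Sz_S\le dm/k^2$, so at most $dm/k$ members of $F$ have $y(S)<1-1/k$.

Round $y$ up to multiples of $k^{-2}$, obtaining $\bar y$. The average of $\bar y$ over the blocks is at most $a/k$, where $a=t+1/k<1-2/k$. In particular, $(k+1)a/k\le1-1/k$. We can thus apply (1) to a uniform $k$-tuple $S$, with $\mu=a/k$ and $\theta=1-1/k$:

$$\Pr\Big[\bar y(S)<1-\frac1k\Big]\ge\Big(1-\frac a{k-1}\Big)^k\ge\exp\Big(-\frac{ka}{k-2}\Big)\ge e^{-t-4/k}\ge e^{-t}-\frac4k .$$

By Theorem 2(b), at most a fraction $1-e^{-t}+5/k$ of all templates have $\bar y(S)\ge1-1/k$. These include all but $dm/k$ members of $F$. Therefore $1-u\le1-e^{-t}+6/k$. Together with $t\ge0$, this gives $t\ge\varphi(u+6/k)$. □

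Next we show that rounding loses little.

**Theorem 4.** *If $x$ is the weighting in Line 2, then Alg. 1 ends with $\mathbb E|M|\ge|x|-3m/k$.*

*Proof.* Let $q=e^{-\gamma}$. Two blocks lie together in at most one clean template. So the total weight of templates containing a given pair is initially at most $k^2/d\le k^{-k-12}$. Before any round, the weights have grown by a factor of at most $q^{-(k-1)(T-1)}\le k^{k-1}$. Thus, at the start of every round, each pair of blocks has weight at most $\eta=k^{-13}$.

We analyze one round, conditional on the past. In this analysis $x$ and $\ell_v$ denote the values at the start of the round.

*Gain.* The templates meeting a template $S$, including $S$ itself, have total weight at most $k$. Since $1-e^{-z}\ge ze^{-z}$, Line 6 adds $S$ with probability at least $\gamma x_Se^{-\gamma k}$. The expected gain is therefore at least $\gamma e^{-1/k}|x|$.

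*Survival.* A set $Q\subseteq V$ survives Line 7 with probability

$$\exp\Big(-\gamma|Q|+\gamma\sum_Sx_S\,(|S\cap Q|-1)_+\Big).$$

The sum is between $0$ and $\eta\binom{|Q|}2$. Hence this probability is at least $q^{|Q|}$, and it equals $q$ if $|Q|=1$. If $|Q|=2k-1$, it is at most $q^{2k-1}e^{2\eta}$.

Let $x'$ and $\ell'_v$ be the weights and loads after Line 8. The lower bound gives $\mathbb E|x'|\ge q|x|$ and $\mathbb E\ell'_v\ge q\ell_v$.

*Overload.* Expand $(\ell'_v)^2$ over ordered pairs $S,S'$ containing $v$. Pairs with $S\cap S'=\{v\}$ contribute at most $qe^{2\eta}\ell_v^2$ in expectation. The other pairs have $\sum x_Sx_{S'}\le(k-1)\eta$, and their scaling factor is $q^{-2(k-1)}\le2$. Thus

$$\mathbb E(\ell'_v)^2\le qe^{2\eta}\ell_v^2+2k\eta .$$

Let $I_v$ indicate that $v$ survives. Since $\ell'_v=0$ when $I_v=0$,

$$\mathbb E\big[I_v(\ell'_v-\ell_v)^2\big]=\mathbb E(\ell_v')^2-2\ell_v\mathbb E\ell'_v+q\ell_v^2\le e^{2\eta}-1+2k\eta\le4k\eta .$$

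As $\ell_v\le1$, we obtain $\mathbb E(\ell'_v-1)_+\le2\sqrt{k\eta}=2k^{-6}$. Line 9 therefore removes expected weight at most $2Nk^{-6}$.

*Summation.* Let $x^{(i)}$ be the weighting at the start of round $i$. By induction, $\mathbb E|x^{(i)}|\ge q^i|x^{(0)}|-2iNk^{-6}$. Using $\gamma\ge1-q$, $q^T\le1/k$ and $T\le k^3$, we get

$$\mathbb E|M|\ge\gamma e^{-1/k}\Big(\frac{1-q^T}{1-q}|x^{(0)}|-T^2Nk^{-6}\Big)\ge\Big(1-\frac2k\Big)|x^{(0)}|-\frac N{k^2}.$$

Finally, $|x^{(0)}|\le m$ and $N=km$. □

## VI. Theoretical Analysis

### A. Recovered Gradients

We now combine the two stages of the decoder. The placement does not depend on $s$, so the master remains free to stop waiting at any time.

**Theorem 5.** *Let $k\ge16$ and $\min\{c,n/c\}\ge k^{3k}$. Under BR, every set $W'$ of $n-s$ workers satisfies*

$$\frac{c\,\alpha(G[W'])}{n}\ge\varphi(s/n)-\frac{37}k .$$

*Alg. 1 attains this bound in expectation, runs in polynomial time, and stores at most $k^{2k}n/c$ uploads. Consequently, as $\rho=\min\{c,n/c\}\to\infty$, uniformly in $s$,*

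$$R(n,c,s)=\varphi(s/n)+O\Big(\frac{\log\log\rho}{\log\rho}\Big).$$

*Proof.* A clean template is missing from $F$ only if all its $r$ workers straggle. By Theorem 2(a) and (2),

$$u\le\frac1k+\frac s{rdm}\le\frac sn+\frac5k .$$

Theorems 3 and 4, with the Lipschitz bound on $\varphi$, give

$$\mathbb E|M|\ge\Big(\varphi\Big(\frac sn+\frac{11}k\Big)-\frac6k\Big)m\ge\Big(\varphi\Big(\frac sn\Big)-\frac{36}k\Big)m .$$

Since $1-1/k\le cm/n\le1$, the expected recovered fraction is at least $\varphi(s/n)-37/k$. Some outcome is at least as large as this expectation, which bounds $\alpha$.

The decoder solves one linear program with at most $n$ variables and performs $T\le n$ rounds. It needs only the first upload from each clean template, so it stores at most $dm\le k^{2k}n/c$ uploads.

For the last assertion, take the largest $k$ with $k^{3k}\le\rho$ and use Theorem 1. □

BR also performs well under random stragglers. If workers straggle independently with probability $\sigma$, then $\mathbb Eu\le1/k+\sigma^r$. The same calculation with $\varphi(z)\ge1-z$ gives an expected recovered fraction of at least $1-\sigma^r-14/k$. This tends to 1 as $k\to\infty$ for every fixed $\sigma<1$.

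### B. Heavy Loads

When $n/c$ stays bounded, a single upload is a constant fraction of the data, and Theorem 5 no longer gives a vanishing error. Let $w_j(n,c)$ be the least $w$ for which some placement has $\alpha(G[W'])\ge j+1$ whenever $|W'|=w$.

We use known cases of the Erdős matching conjecture. Let $N\ge k(j+1)$. The conjecture states that a family of $k$-subsets of an $N$-set with no $j+1$ pairwise disjoint members has size at most

$$\max\left\{\binom{k(j+1)-1}k,\ \binom Nk-\binom{N-j}k\right\}. \tag{3}$$

Frankl [20] proved this for $N\ge(2j+1)k-j$. Wen and Lv [21, Theorem 1.1] proved it for all $j\ge j_0$, where $j_0$ is an absolute constant.

**Theorem 6.** *Fix $j\ge1$ and $\lambda>j+1$, and suppose that $j\ge j_0$ or $\lambda>2j+1$. If $c\to\infty$ and $n/c\to\lambda$, then $w_j(n,c)/n\to1-(1-1/\lambda)^j$.*

*Proof.* Theorem 1 gives the lower bound.

For the upper bound, fix a large $k$ and let $N=\lceil k\lambda\rceil-1$. For large $c$, there is room for $N$ disjoint blocks of size $\lceil c/k\rceil$. Assign $\lfloor n/\binom Nk\rfloor$ workers to every $k$-set of blocks, each storing $c$ partitions from those blocks. Place the $O_k(1)$ remaining workers arbitrarily.

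If $\alpha(G[W'])\le j$, the $k$-sets represented in $W'$ contain no $j+1$ disjoint members. Hence $|W'|/n$ is at most (3) divided by $\binom Nk$, plus $o(1)$.

Now let $k\to\infty$. The first ratio is at most $(k(j+1)/N)^k$, which tends to 0. The second is $1-\prod_{i=0}^{j-1}\frac{N-k-i}{N-i}$, which tends to $1-(1-1/\lambda)^j$. □

This theorem bears on the case $c\nmid n$, which motivates HR in [2]. Take a non-integer $\lambda>j_0+1$ and $j=\lfloor\lambda\rfloor-1$. Then $j+1=\lfloor n/c\rfloor$ is the most that any placement can deliver, even without stragglers. CR can lose this maximum to fewer than $2c$ stragglers. The best placement retains it against a limiting fraction $(1-1/\lambda)^j>1/e$ of all workers.

## VII. Memory at the Master

With FR, the master needs only one running sum, whereas Alg. 1 keeps many uploads before choosing among them. We show that this difference is unavoidable when the arrival order is adversarial.

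### A. Irrevocable Decoding

It is observed in [2] that greedy decoding in arrival order is suboptimal for CR. The next theorem limits every such decoder on every placement.

**Theorem 7.** *Suppose that a deterministic master accepts or rejects each upload on arrival, keeping the accepted workers conflict-free. For every placement and every $w\le n$, there is a sequence of $w$ arrivals on which it accepts at most $\lceil w/c\rceil$ workers. FR attains this bound when $c\mid n$.*

*Proof.* The adversary works in phases and maintains the following invariant. If $j$ workers have been accepted at the start of a phase, then the workers yet to arrive number $u\le n-jc$, and none of them conflicts with an accepted worker.

These $u$ workers use only $n-jc$ partitions, so some partition is stored by at least $uc/(n-jc)$ of them. Let its holders arrive. At most one is accepted. If none is, the invariant persists. Otherwise, let all remaining workers that conflict with the accepted one arrive too; they must be rejected. At most

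$$u\Big(1-\frac c{n-jc}\Big)\le n-(j+1)c$$

workers are left, so the invariant holds again.

Thus the $(j+1)$-th acceptance is preceded by at least $jc$ arrivals, which proves the bound. With FR, accepting the first worker of each group yields at least $\lceil w/c\rceil$ workers. □

### B. Decoding with Registers

A master *with $B$ registers* holds $B$ linear combinations of the uploads, initially zero. On each arrival, it may replace them by any linear combinations of their old contents and the new upload. Its choices may depend on $w$, the placement, the entire arrival history and random coins.

Each register is described by its coefficient vector in $\mathbb R^n$, indexed by workers. After $w$ arrivals, the master outputs a combination of its registers whose coefficient vector is the indicator of a conflict-free set.

**Theorem 8.** *Let $0<\varepsilon\le1/10$, $n/c\ge\varepsilon^{-4}$ and $B\le\varepsilon^3n/c$. For every placement and every $w\le n$, there is a distribution on sequences of $w$ arrivals under which every master with $B$ registers recovers at most $w+5\varepsilon n$ partitions with probability at least $1-\varepsilon$.*

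*Proof.* Let $\sigma=s/n=1-w/n$. We may assume $\sigma>\varepsilon$. Put $h=\lceil\varepsilon n/c\rceil$ and $p=hc/n\in[\varepsilon,2\varepsilon]$. Let $L$ be the least integer with $e^{-pL}\le(1-\varepsilon)\sigma$. Then $1\le L\le1+\varepsilon^{-1}\ln(2/\varepsilon)\le2\varepsilon^{-2}$.

*The arrivals.* In each of $L$ epochs, draw $h$ partitions independently and uniformly. After each draw, its holders that have not yet arrived do so in index order. Arrivals cease once there have been $w$ of them.

The expected number of workers holding no drawn partition is $n(1-c/n)^{hL}\le(1-\varepsilon)s$. By Markov's inequality, the event $\mathcal E$ that $w$ workers do arrive has probability at least $\varepsilon$. The required distribution is this experiment conditioned on $\mathcal E$.

*Few options survive.* Consider the unconditioned experiment, and fix the master's coins. At the start of an epoch, the coefficient vectors of the registers span a space of dimension at most $B$. This space is independent of the epoch's draws. It contains at most $2^B$ vectors with entries in $\{0,1\}$, because some projection onto at most $B$ coordinates is injective on it.

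For each such vector, let $U$ be the set of partitions stored by the workers in its support. Call the epoch *bad* if, for one of these sets $U$, more than $(1-|U|/n+\varepsilon)h$ draws lie outside $U$. By Hoeffding's inequality, some epoch is bad with probability at most

$$L\,2^Be^{-2\varepsilon^2h}\le2\varepsilon^{-2}e^{-\varepsilon^3n/c}\le2\varepsilon^{-2}e^{-1/\varepsilon}\le\varepsilon^2 .$$

Conditioned on $\mathcal E$, this probability is at most $\varepsilon$.

*The output.* Suppose that $\mathcal E$ holds and no epoch is bad. Let $M$ be the output set. Let $M_i$ consist of its workers that arrived in the first $i$ epochs, and put $f_i=c|M_i|/n$.

The indicator of $M$ is a combination of the registers after epoch $i$ and the unit vectors of later arrivals. These two parts have disjoint supports. Hence the indicator of $M_i$ lies in the span of those registers.

Every worker in $M_{i+1}\setminus M_i$ stores the partition whose draw caused its arrival. Since $M$ is conflict-free, these draws are distinct and lie outside the $f_in$ partitions of $M_i$. As epoch $i+1$ is not bad,

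$$f_{i+1}\le f_i+p(1-f_i+\varepsilon).$$

Starting from $f_0=0$, this gives $f_L\le1+\varepsilon-(1-p)^L$. Finally,

$$e^{-pL}-(1-p)^L\le Le^{-p(L-1)}\frac{p^2}2\le\frac p2\le\varepsilon,$$

and the minimality of $L$ gives $e^{-pL}\ge e^{-p}(1-\varepsilon)\sigma\ge\sigma-3\varepsilon$. Therefore $f_L\le1-\sigma+5\varepsilon$. □

For a fixed straggler fraction $\sigma\in(0,1)$, we have $\varphi(\sigma)>1-\sigma$. Theorems 5 and 8 thus determine the order of memory needed to obtain this gain. With $o(n/c)$ registers, no placement asymptotically improves on FR with a single register. With $O(n/c)$ registers, BR comes within any fixed distance of the optimum, provided that $c$ and $n/c$ are large enough.

## VIII. Conclusion

We determined the worst-case limit of IS-GC over all placements with equal loads. As $c$ and $n/c$ grow, the recoverable fraction is $\min\{1,\ln(n/s)\}$, and BR attains it for every number of stragglers at once. Improving on the fraction $1-s/n$ by a constant requires a master whose memory is of order $n/c$.

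The speed of convergence remains open. Our construction reaches accuracy $\varepsilon$ with load $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$, and we do not know whether a polynomial load suffices. The exact trade-off for $B=\beta n/c$ registers, with $\beta$ constant, is also open.
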